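\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=25mm]{geometry}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Instance-Optimal Exact Penalty Parameter\\ for Knot Selection of B-Spline Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large the trimmed $\ell_1$ penalty must be for every local minimum of the penalized B-spline regression problem to use at most $K$ knots.
The known sufficient value, due to Yagishita and Gotoh, has the order of $\sqrt n\|\bm r\|_2$, where $n$ is the sample size and $\bm r$ is the residual of a polynomial fit.
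We show that the relevant quantity is instead a maximal cumulative sum $\Gamma$ of $\bm r$, which is computable in linear time.
Without a smoothing term, and with equally spaced candidates having enough data between them, the smallest exact penalty parameter lies between $\Gamma/C$ and $C\Gamma$ for almost every response vector.
Here $K$ may range from the degree plus one to a quarter of the number of candidates, and $C$ depends only on the degree and the design density.
For arbitrary knots and observation sites, the upper bound holds with an additional term, which is shown to be unavoidable.
We also give a polynomial-time approximation scheme for the smallest parameter.
\end{abstract}

\section{Introduction}
The quality of a B-spline regression model \cite{deboor} depends heavily on its knots.
One way of choosing them is to prepare many candidates and let a sparsity-inducing penalty discard most of them, as the A-spline of Goepp et al.\ \cite{goepp} does.

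Yagishita and Gotoh \cite{yg23} proposed to use the trimmed $\ell_1$ regularizer, which vanishes exactly when at most $K$ candidates are used.
Their main result \cite[Theorem 3.1]{yg23} gives a number $\bar\gamma$ such that, for any penalty parameter $\gamma>\bar\gamma$, every local minimum uses at most $K$ knots.
It extends a theorem of Amir et al.\ \cite[Theorem 2.1]{amir} on the trimmed lasso, which was preceded by results on global minima \cite{gotoh,bertsimas}.
More general objectives and constraints are treated in \cite{yg22,pan}.
To our knowledge, $\bar\gamma$ is still the best published threshold for the local minima of the knot selection problem, and no matching lower bound has been given.

The size of the threshold matters, because a larger penalty gives more weight to the nonconvex term.
Amir et al.\ report that their best solutions were often found below their threshold, where feasibility is no longer guaranteed.
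The value $\bar\gamma$ comes from the Cauchy--Schwarz inequality, and so it ignores all cancellation among the residuals.
We use the structure of splines to find how much cancellation survives the worst choice of $K$ knots.

Our results are the following.
\begin{itemize}
\item The conclusion of \cite[Theorem 3.1]{yg23} holds once $\gamma$ exceeds a constant multiple of a cumulative sum statistic $\Gamma$ plus a remainder. For equally spaced candidates we prove a matching lower bound. The remainder is zero if there is no smoothing term and the data resolve the candidates, and then $\Gamma$ gives the order of the smallest exact penalty parameter for almost every individual response vector (Theorem \ref{thm:main}).
\item In the latter case, an exact penalty parameter within any fixed factor $1+\eta$ of the smallest one can be computed in polynomial time (Theorem \ref{thm:ptas}).
\item For noisy oscillating data the threshold drops from order $n$ to order $\sqrt n$ (Proposition \ref{prop:gain}). The remainder caused by irregular sites cannot be reduced (Proposition \ref{prop:sharp}).
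\end{itemize}
The main external tool is Shadrin's theorem \cite{shadrin} on spline projectors, combined with Demko's theorem \cite{demko} as in \cite{ps}.

Section \ref{sec:form} recalls the formulation and explains the idea.
Section \ref{sec:main} states the results, Section \ref{sec:ex} gives two examples, and Section \ref{sec:conc} discusses what remains open.
The proofs are in Appendix \ref{sec:proofs}.

\section{Formulation}\label{sec:form}
We first recall the problem studied in \cite{yg23} and then describe why cumulative sums appear.

\subsection{B-spline regression with the trimmed penalty}
Let $(x_i,y_i)$, $i=1,\dots,n$, be observations with $0\le x_1\le\dots\le x_n<1$.
Fix a degree $p\ge0$ and suppose that at least $p+1$ of the sites $x_i$ are distinct.
Let
\[
t_{-p}<\dots<t_0=0<t_1<\dots<t_l=1<\dots<t_{l+p}
\]
be knots, of which $t_1,\dots,t_{l-1}$ are the candidates.
Let $\cS$ be the space of functions on $[0,1)$ spanned by the B-splines of degree $p$ with these knots, and let $\bm\alpha(s)\in\mathbb R^{l+p}$ be the coefficient vector of $s\in\cS$.

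Denote by $\cP$ the polynomials of degree at most $p$, and put $a_j(x)=(x-t_j)^p\bm 1_{[t_j,1)}(x)$.
Every $s\in\cS$ has a unique expression
\[
s=q+\sum_{j=1}^{l-1}\beta_j(s)a_j,\qquad q\in\cP,
\]
and $s$ uses the knot $t_j$ if and only if $\beta_j(s)\ne0$.
The number $\beta_j(s)$ is the jump of the leading coefficient at $t_j$, so $\bm\beta(s)$ is the vector $\bm D^{(p+1)}\bm\alpha$ of \cite[Lemma A.1]{yg23}.
For $J\subset\{1,\dots,l-1\}$, let $\cS_J=\cP+\operatorname{span}\{a_j:j\in J\}$.

In $\ip{\cdot}{\cdot}$, $\|\cdot\|_1$ and $\|\cdot\|_2$, a function stands for the vector of its values at $x_1,\dots,x_n$.
We write $\|f\|_I=\sup_I|f|$ for an interval $I$, and $\|f\|_\infty=\|f\|_{[0,1)}$.

For $0\le K\le l-2$, the trimmed $\ell_1$ regularizer is $T_K(\bm\beta)=\min_{|J|=K}\sum_{j\notin J}|\beta_j|$.
The problem is
\begin{equation}\label{eq:P}
\underset{s\in\cS}{\text{minimize}}\quad \frac12\|\bm y-s\|_2^2+\frac c2\|\bm D\bm\alpha(s)\|_2^2+\gamma T_K(\bm\beta(s)),
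\end{equation}
where $\gamma>0$, $c\ge0$, and $\bm D$ is the ordinary difference matrix of some order $d\ge1$ \cite{eilers}.
The principal case in \cite{yg23} is $c=0$.
When $c>0$ we suppose that $t_0-t_{-p}\le p(t_1-t_0)$ and $t_{l+p}-t_l\le p(t_l-t_{l-1})$, as is true for equally spaced knots.

Let $\cA s=(s(x_1),\dots,s(x_n);\sqrt c\,\bm D\bm\alpha(s))$, and let $\bm Q_J$ be the orthogonal projector onto $\cA\cS_J$.
Put
\[
\bm z=(\bm I-\bm Q_\emptyset)(\bm y;\bm 0),\qquad \bm l_j=(\bm I-\bm Q_\emptyset)\cA a_j,\qquad \bm L=(\bm l_1,\dots,\bm l_{l-1}).
\]
Minimizing over the polynomial part reduces \eqref{eq:P} to
\begin{equation}\label{eq:F}
\underset{\bm\beta}{\text{minimize}}\quad F(\bm\beta)=\frac12\|\bm z-\bm L\bm\beta\|_2^2+\gamma T_K(\bm\beta).
\end{equation}
The optimal polynomial part is an affine function of $\bm\beta$, so the local minima of \eqref{eq:P} and \eqref{eq:F} correspond to each other.
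Our object is the smallest exact penalty parameter
\[
\gamma_K^*=\inf\{\gamma'\ge0:\ \text{for all }\gamma>\gamma',\text{ every local minimum of \eqref{eq:F} satisfies }\|\bm\beta\|_0\le K\}.
\]
If $\bm l_j=(\bm l_j';\bm l_j'')$ is split into the two blocks of $\cA$, then \cite[Theorem 3.1]{yg23} reads
\begin{equation}\label{eq:old}
\gamma_K^*\le\bar\gamma:=\max_j\big(\|\bm l_j'\|_2+\|\bm l_j''\|_2\big)\|\bm z\|_2 .
\end{equation}

\subsection{A motivating observation and our strategy}
Replace the knots outside $[0,1]$ by copies of $0$ and $1$.
The resulting B-splines $\bar N_{-p},\dots,\bar N_{l-1}$ form another basis of $\cS$.
Define
\[
\phi_k=\sum_{i\ge k}\bar N_i,\qquad k=-p+1,\dots,l-1 .
\]
Each $\phi_k$ is nondecreasing with values in $[0,1]$, equals $0$ for $x<t_k$, and equals $1$ for $x\ge t_{k+p}$.
Thus $p+1$ neighboring knots can imitate a jump, and a fit using them reacts to the sum of the residuals to their right.

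Let $\bm r$ be the residual of the ordinary least squares fit of $\bm y$ by $\cP$, so that $\|\bm r\|_2\le\|\bm z\|_2$, with equality if $c=0$.
The observation above suggests the statistic
\begin{equation}\label{eq:Gamma}
\Gamma=\max_k|\ip{\phi_k}{\bm r}| .
\end{equation}
For fixed $p$ it takes $O(n+l)$ operations to compute.
Since $\sum_ir_i=0$, summation by parts gives
\[
\Gamma\le\max_k|r_1+\dots+r_k|\le\sqrt n\|\bm r\|_2 .
\]
We will show that no arrangement of knots does much more than imitate a jump.
The reason is that the error of the least squares approximation of $a_j$ from $\cS_J$ has, up to a controlled remainder, a variation bounded independently of $J$.

\section{Exact Penalty Parameters}\label{sec:main}
We start by expressing $\gamma_K^*$ as a finite maximum. Let
\begin{equation}\label{eq:gK}
u(J,j)=\bm l_j^\top(\bm I-\bm Q_J)\bm z,\qquad \gamma_K=\max_{|J|=K}\ \max_{j\notin J}|u(J,j)| .
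\end{equation}
Note that $(\bm I-\bm Q_J)\bm z$ is the residual of the regression of $\bm z$ on the submatrix $\bm L_J=(\bm l_j)_{j\in J}$.

\begin{proposition}\label{prop:formula}
\begin{enumerate}[(a)]
\item If $\gamma\ge\gamma_K$, every local minimum of \eqref{eq:F} satisfies $\|\bm\beta\|_0\le K$. Moreover,
\[
\gamma_K^*\le\gamma_K\le\frac12\max_j\big(\|\bm l_j\|_2\|\bm z\|_2+|\bm l_j^\top\bm z|\big)\le\bar\gamma .
\]
\item If \eqref{eq:gK} is attained at a set $J$ for which $\min_{\bm b}\|\bm z-\bm L_J\bm b\|_2$ has a solution without zero entries, then $\gamma_K^*=\gamma_K$. For $c=0$ this is the case for all $\bm y$ outside finitely many hyperplanes.
\end{enumerate}
\end{proposition}

The proof, in Appendix \ref{sec:pf-formula}, is elementary.
It uses the familiar representation of $F$ as a minimum of convex functions \cite{bertsimas,amir,yg22} and Buzano's refinement of the Cauchy--Schwarz inequality \cite{buzano}.
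For $c=0$, the proposition shows that $\gamma_K$ is the smallest valid threshold that depends continuously on $\bm y$.

The difficulty is that \eqref{eq:gK} ranges over exponentially many knot sets, many of them highly nonuniform.
To estimate it, we measure the irregularity of the sites as follows.

\begin{assumption}\label{ass}
The function $w$ is a continuous positive probability density on $[0,1]$, and $m\ge1$ is such that every interval $I\subset[0,1)$ satisfies
\[
\Big|\#\{i:x_i\in I\}-n\int_Iw\Big|\le\sqrt{mn|I|}+m .
\]
\end{assumption}

This excludes no data set, since $m=n$ always works.
Equally spaced sites, and more generally the quantiles of $w$, allow $m=1$.
Sites drawn independently from $w$ allow $m=O(\log n)$ with probability at least $1-1/n$.
To see this, apply Bernstein's inequality to the at most $n^2$ intervals whose ends are $i/n$-quantiles, and enclose any other interval between two of them.

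From now on, $C$ denotes positive constants that depend only on $p$, $w$ and, if $c>0$, $d$.
We also fix a sufficiently large constant $C_0\ge1$ depending only on $p$ and $w$, and call the candidates \emph{resolved} if
\[
n\min_{0\le j<l}(t_{j+1}-t_j)\ge C_0m .
\]
Put $\chi=0$ if they are resolved and $\chi=1$ otherwise, and define
\[
\varepsilon=\big(\sqrt c+\chi\sqrt m\,\big)\|\bm z\|_2 .
\]

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass}.
\begin{enumerate}[(a)]
\item For all candidates, all $K$ and all $\bm y$, it holds that $\gamma_K\le C(\Gamma+\varepsilon)$.
Hence, if $\gamma>C(\Gamma+\varepsilon)$, every local minimum of \eqref{eq:P} uses at most $K$ knots.
\item If $t_j=j/l$ for $0\le j\le l$, $l\ge C_0$ and $p+1\le K\le l/4$, then $\Gamma\le C(\gamma_K+\varepsilon)$ for all $\bm y$.
\end{enumerate}
In particular, in the setting of (b) with $c=0$ and resolved candidates,
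\begin{equation}\label{eq:two}
C^{-1}\Gamma\le\gamma_K^*\le C\Gamma
\end{equation}
for all $\bm y$ outside finitely many hyperplanes.
\end{theorem}

Parts (a) and (b) are proved in Appendices \ref{sec:pf-upper} and \ref{sec:pf-lower}, and \eqref{eq:two} then follows from Proposition \ref{prop:formula}.
The constants do not depend on $n$, $l$, $K$, $c$ or $\bm y$.
Part (a) allows arbitrarily many and arbitrarily spaced candidates.
The bound \eqref{eq:two} allows $l$ to be of order $n$ for equally spaced sites, and of order $n/\log n$ for random sites.

For the comparison with \eqref{eq:old}, suppose that $n\ge C_0m$ and that some candidate lies in $[1/3,2/3]$.
We check in Appendix \ref{sec:pf-ex} that
\begin{equation}\label{eq:oldlow}
\bar\gamma\ge C^{-1}\sqrt n\|\bm z\|_2 .
\end{equation}
Since $\Gamma+\varepsilon\le3\sqrt n\|\bm z\|_2$ when $c\le n$, the new bound is then never of larger order.
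In every case one may take the smaller of it and the bound in Proposition \ref{prop:formula}(a).

The constant factor in \eqref{eq:two} can be removed with more computation.
For $j\notin J$, let the \emph{$k$-neighborhood} of $(J,j)$ consist of $j$ and the $k$ nearest elements of $J$ on each side of $j$ (all of them on a side that has fewer).
There are at most $l^{2k+1}$ such neighborhoods.
For each one that occurs with $|J|=K$, pick one pair $(J,j)$ realizing it, by adding arbitrary indices beyond the $k$-th neighbors.
Let $\gamma_{K,k}$ be the largest $|u(J,j)|$ over the chosen pairs.

\begin{theorem}\label{thm:ptas}
In the setting of Theorem \ref{thm:main}(b), let $c=0$ and let the candidates be resolved.
There is $\theta\in(0,1)$, depending only on $p$ and $w$, such that
\[
(1-C\theta^k)\gamma_K\le\gamma_{K,k}\le\gamma_K\qquad\text{for all }k\ge2p+1\text{ and all }\bm y .
\]
Consequently, for $0<\eta\le1/2$, a number in $[\gamma_K,(1+\eta)\gamma_K]$ is obtained by solving $l^{O(\log(1/\eta))}$ least squares problems, regardless of $K$.
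\end{theorem}

The proof is in Appendix \ref{sec:pf-ptas}.

\section{Examples}\label{sec:ex}
Both examples have $c=0$ and $w\equiv1$, and are verified in Appendix \ref{sec:pf-ex}.

\subsection{Comparison with the existing threshold}
\begin{proposition}\label{prop:gain}
Let $x_i=(i-1)/n$ and $y_i=A_1\sin(2\pi\omega x_i)+A_2\epsilon_i$, where $A_1,A_2\ge0$, $\omega$ is an integer with $C\le\omega<n/2$, and the $\epsilon_i$ are independent with mean $0$ and variance $1$.
For any candidates, one of which lies in $[1/3,2/3]$,
\[
\Big(\mathbb E\max_K\gamma_K^2\Big)^{1/2}\le C\Big(\frac{A_1n}{\omega}+(A_1+A_2)\sqrt n\Big),
\qquad
\big(\mathbb E\bar\gamma^2\big)^{1/2}\ge C^{-1}(A_1+A_2)n .
\]
\end{proposition}
The gain is thus at least of order $\min\{\omega,\sqrt n\}$, and it is at least of order $\sqrt n$ for pure noise.

\subsection{Necessity of the remainder}
\begin{proposition}\label{prop:sharp}
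Let $p\ge1$, $t_j=j/l$, $l\ge C$ and $1\le K\le l/4$.
For every integer $m\ge2$ there are $n=(m-1)l$ observations satisfying Assumption \ref{ass} such that
\[
\Gamma\le C,\qquad\|\bm z\|_2\le1,\qquad\gamma_K\ge C^{-1}\sqrt m .
\]
\end{proposition}
Hence $\sqrt m$ in Theorem \ref{thm:main}(a) cannot be replaced by $o(\sqrt m)$.
As $n/l\ge m/2$ here, the definition of resolved candidates is also sharp up to the value of $C_0$.
By continuity and Proposition \ref{prop:formula}(b), both conclusions apply to $\gamma_K^*$ as well.

\section{Concluding Remarks}\label{sec:conc}
We have shown that exactness of the trimmed penalty at all local minima is governed by a cumulative sum of the polynomial residuals (Theorem \ref{thm:main}), and that the smallest exact penalty parameter can be approximated in polynomial time (Theorem \ref{thm:ptas}).
Our constants involve Shadrin's constant and have not been evaluated, so we make no claim about the numerical gain at a given sample size.
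The lower bound is proved only for equally spaced candidates with $p+1\le K\le l/4$.
We also do not know whether the term $\sqrt c\,\|\bm z\|_2$ is needed in the upper bound.

\appendix
\section{Proofs of propositions}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:formula}}\label{sec:pf-formula}
\begin{proof}
Put $F_J(\bm\beta)=\frac12\|\bm z-\bm L\bm\beta\|_2^2+\gamma\|\bm\beta_{J^c}\|_1$, so that $F=\min_{|J|=K}F_J$.

(a) Let $\bm\beta^*$ be a local minimum of $F$, and choose $J$ with $F_J(\bm\beta^*)=F(\bm\beta^*)$.
Since $F_J\ge F$ and $F_J$ is convex, $\bm\beta^*$ minimizes $F_J$.
Let $\bm b$ be a least squares solution supported in $J$. Then
\[
F_J(\bm\beta^*)-F_J(\bm b)=\frac12\|\bm L(\bm\beta^*-\bm b)\|_2^2+\sum_{j\notin J}\big(\gamma|\beta_j^*|-u(J,j)\beta_j^*\big).
\]
For $\gamma\ge\gamma_K$ all terms on the right are nonnegative, so $\bm L\bm\beta^*=\bm L\bm b$.
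The inequality $F_J(\bm\beta^*)\le F_J(\bm b)$ now gives $\bm\beta^*_{J^c}=\bm0$.
The bound on $\gamma_K$ follows from $2u(J,j)=\bm l_j^\top\bm z+\bm l_j^\top(\bm I-2\bm Q_J)\bm z$, because $\bm I-2\bm Q_J$ is orthogonal.

(b) We may suppose $\gamma_K>0$. Let $J$ and $\bm b$ be as in the statement.
For $0<\gamma<\gamma_K$, let $\bm v^\gamma$ minimize
\[
\frac12\|(\bm I-\bm Q_J)(\bm z-\bm L_{J^c}\bm v)\|_2^2+\gamma\|\bm v\|_1 .
\]
It is nonzero because $\gamma<\max_j|u(J,j)|$.
As $\gamma\uparrow\gamma_K$ it stays bounded, and its limit points are minimizers for $\gamma=\gamma_K$.
These are zero by the argument of (a), so $\bm v^\gamma\to\bm0$.

The vector given by $\bm\beta_{J^c}=\bm v^\gamma$ and $\bm\beta_J=\bm b-\bm L_J^+\bm L_{J^c}\bm v^\gamma$ minimizes $F_J$, where $+$ denotes the pseudoinverse.
For $\gamma$ close to $\gamma_K$ we have $|\beta_j|>\|\bm v^\gamma\|_\infty>0$ for all $j\in J$.
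Then $F=F_J$ near $\bm\beta$, so $\bm\beta$ is a local minimum with more than $K$ nonzero entries.

Finally let $c=0$ and $j\in J$.
If $\bm l_j=\bm0$, the entry $b_j$ can be chosen freely.
Otherwise $(\bm L_J^+\bm z)_j$ is a nonzero linear function of $\bm y$, since for $\bm y=(a_j(x_i))_i$ it equals $(\bm L_J^+\bm L_J)_{jj}>0$.
It suffices to exclude the kernels of these finitely many functions.
\end{proof}

\subsection{Preliminaries}
Given $J$, let $(\tau_i)_{i\in\mathbb Z}$ list the knots $t_j$, $j\in J$, in increasing order, preceded by zeros and followed by ones.
For each $i$ with $H_i=\tau_{i+p+1}-\tau_i>0$, let $N_i$ be the B-spline with knots $\tau_i,\dots,\tau_{i+p+1}$, and let $I_i=[\tau_i,\tau_{i+p+1})$.
The $N_i$ form a basis of $\cS_J$, are nonnegative, sum to one, and vanish outside $I_i$.
Each point lies in $p+1$ of the $I_i$.
We use the following known facts.
\begin{enumerate}
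\item[(F1)] Consider a B-spline of any knot sequence whose support has length $H$, and a knot interval $I$ in that support with $|I|\ge H/(3p+1)$. Its coefficient in a spline $s$ is at most $C\|s\|_I$ in absolute value. The coefficient functional depends only on the knots of that B-spline. This follows from the de Boor--Fix formula \cite{fix} and Markov's inequality.
\item[(F2)] When a knot is inserted, the new coefficients are consecutive samples of the piecewise linear interpolant of the old coefficient sequence \cite{boehm}. In particular, the variation of the sequence does not increase.
\item[(F3)] The matrix $\bm G^1=(H_i^{-1}\int N_iN_k\,dx)_{i,k}$ satisfies $\|(\bm G^1)^{-1}\|_\infty\le C$ for every $J$, where $\|\cdot\|_\infty$ is the maximal absolute row sum \cite{shadrin}; see \cite[Theorem 5.1]{ps}.
\item[(F4)] If $G_{ik}=0$ for $|i-k|>p$ and $\|\bm G\|_\infty,\|\bm G^{-1}\|_\infty\le C$, then $|(\bm G^{-1})_{ik}|\le C'\theta^{|i-k|}$, where $C'$ and $\theta\in(0,1)$ depend only on $C$ and $p$ \cite{demko}; see \cite[Theorem 5.2]{ps}.
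\end{enumerate}

For $s=\sum_i\bar\alpha_i\bar N_i\in\cS$, define the seminorm $V(s)=\sum_k|\bar\alpha_k-\bar\alpha_{k-1}|$. We have
\begin{equation}\label{eq:abel}
s=s(0)+\sum_k(\bar\alpha_k-\bar\alpha_{k-1})\phi_k,\qquad\text{and hence}\qquad|\ip{s}{\bm r}|\le V(s)\Gamma .
\end{equation}
By (F2), for every $J$,
\begin{equation}\label{eq:V}
V\Big(\sum_i\xi_iN_i\Big)\le2\|\bm\xi\|_1 .
\end{equation}

\begin{lemma}\label{lem:quad}
For every interval $I\subset[0,1)$ and every polynomial $f$ of degree at most $2p$,
\begin{gather}
\Big|\sum_{x_i\in I}f(x_i)-n\int_Ifw\Big|\le C\|f\|_I\big(\sqrt{mn|I|}+m\big),\label{eq:Q1}\\
\#\{i:x_i\in I\}\le C(n|I|+m).\label{eq:Q2}
\end{gather}
There is $C_1\ge1$, depending only on $p$ and $w$, such that
\begin{equation}\label{eq:Q3}
n|I|\,\|q\|_I^2\le C\sum_{x_i\in I}q(x_i)^2\qquad\text{if }q\in\cP\text{ and }n|I|\ge C_1m .
\end{equation}
\end{lemma}
\begin{proof}
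Each set $\{x\in I:\pm f(x)>\lambda\}$ is a union of at most $2p+1$ intervals.
Applying Assumption \ref{ass} to them and integrating over $0<\lambda<\|f\|_I$ gives \eqref{eq:Q1}, and $f=1$ gives \eqref{eq:Q2}.
By equivalence of norms on $\cP$ and scaling, $\int_Iq^2w\ge|I|\,\|q\|_I^2/C$.
For large $C_1$, the error in \eqref{eq:Q1} with $f=q^2$ is at most half of $n$ times this lower bound.
\end{proof}

Let $\nu$ be the empirical distribution $n^{-1}\sum_i\delta_{x_i}$ if $\chi=0$, and the measure $w\,dx$ if $\chi=1$.
In both cases $\nu(I_i)\le CH_i$.
The next lemma is a perturbation of (F3) of a known type; compare Keryan and Passenbrunner \cite{kp} and, for empirical measures, Huang \cite{huang}.

\begin{lemma}\label{lem:gram}
For every $J$, the matrix $\bm G=(H_i^{-1}\int N_iN_k\,d\nu)_{i,k}$ is invertible and $|(\bm G^{-1})_{ik}|\le C\theta^{|i-k|}$, where $\theta\in(0,1)$ depends only on $p$ and $w$.
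\end{lemma}
\begin{proof}
Let $\bm G^w$ be the matrix for the measure $w\,dx$. Let $\bm G^w\bm\xi=\bm b$ and $s=\sum_i\xi_iN_i$.
Applying (F1) on a longest knot interval of $I_i$ gives $H_i\xi_i^2\le C\int_{I_i}s^2w$.
Since $\sum_iH_i=p+1$,
\[
\sum_iH_i\xi_i^2\le C\int s^2w=C\sum_iH_i\xi_ib_i\le C\|\bm b\|_\infty\Big(\sum_iH_i\xi_i^2\Big)^{1/2}.
\]
Therefore $\int s^2dx\le C\|\bm b\|_\infty^2$.

Given $\eta>0$, choose $h>0$ so that $w$ varies by at most $\eta$ on intervals shorter than $h$.
If $H_i\ge h$, the Cauchy--Schwarz inequality gives $|(\bm G^1\bm\xi)_i|\le Ch^{-1/2}\|\bm b\|_\infty$.
If $H_i<h$, then $|w(\tau_i)(\bm G^1\bm\xi)_i-b_i|\le\eta\|\bm\xi\|_\infty$.
By (F3),
\[
\|\bm\xi\|_\infty\le C(1+h^{-1/2})\|\bm b\|_\infty+C\eta\|\bm\xi\|_\infty .
\]
Taking $\eta$ small proves $\|(\bm G^w)^{-1}\|_\infty\le C$.

If $\chi=0$, then $nH_i\ge C_0m$ for all $i$, and \eqref{eq:Q1} on each knot interval gives $\|\bm G-\bm G^w\|_\infty\le CC_0^{-1/2}$ with $C$ independent of $C_0$.
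For large $C_0$ we thus have $\|\bm G^{-1}\|_\infty\le C$ in both cases, and (F4) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{sec:pf-upper}
Fix $J$ and $j\notin J$, and shift the indices so that $\tau_0<t_j<\tau_1$.
Let $e$ be the unique element of $a_j+\cS_J$ that is orthogonal to $\cS_J$ in $L_2(\nu)$.
It depends on neither $c$ nor $\bm y$.

\begin{lemma}\label{lem:kernel}
It holds that $V(e)\le C$ and $|u(J,j)-\ip{e}{\bm r}|\le C\varepsilon$.
\end{lemma}
\begin{proof}
\emph{Step 1: localization.}
Let $g$ be the B-spline with knots $t_j,\tau_1,\dots,\tau_{p+1}$, multiplied by $\prod_{i=1}^p(\tau_i-t_j)\le1$.
It vanishes for $x<t_j$ and equals $(x-t_j)^p$ on $[t_j,\tau_1)$, so $g\in a_j+\cS_J$.
It also vanishes outside $I_0$ and satisfies $0\le g\le1$, and $V(g)\le2$ by \eqref{eq:V} for $J\cup\{j\}$.
Thus
\[
e=g-\sum_i\xi_iN_i,\qquad\bm\xi=\bm G^{-1}\bm b,\qquad b_i=H_i^{-1}\int gN_i\,d\nu .
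\]
We have $|b_i|\le C$, and $b_i=0$ for $|i|>p$.
Lemma \ref{lem:gram} and \eqref{eq:V} give
\begin{equation}\label{eq:decay}
|\xi_i|\le C\theta^{|i|},\qquad\|e\|_{I_i}\le C\theta^{|i|},\qquad V(e)\le C .
\end{equation}

\emph{Step 2: near orthogonality on the data.} We claim that
\begin{equation}\label{eq:near}
|\ip{e}{s}|\le C\chi\sqrt m\,\|s\|_2\qquad\text{for all }s\in\cS_J .
\end{equation}
For $\chi=0$ this is the definition of $e$.
Let $\chi=1$ and $s=\sum_i\lambda_iN_i$.
Call $i$ \emph{long} if $nH_i\ge(p+1)C_1m$ and \emph{short} otherwise, and put $s_1=\sum_{i\text{ long}}\lambda_iN_i$.

For long $i$, apply (F1) and \eqref{eq:Q3} on a longest knot interval of $I_i$. Summing over $i$ gives
\[
\sum_{i\text{ long}}nH_i\lambda_i^2\le C\|s\|_2^2 .
\]
Since $s_1^2\le\sum_{i\text{ long}}\lambda_i^2N_i$, this and \eqref{eq:Q2} yield $\|s_1\|_2\le C\|s\|_2$.
The product $eN_i$ has at most $p+2$ polynomial pieces on $I_i$, and $\int eN_iw=0$.
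So \eqref{eq:Q1} and \eqref{eq:decay} give $|\ip{e}{N_i}|\le C\theta^{|i|}\sqrt{mnH_i}$ for long $i$.
By the Cauchy--Schwarz inequality, $|\ip{e}{s_1}|\le C\sqrt m\|s\|_2$.

The function $s-s_1$ vanishes outside the union $U$ of the short intervals $I_i$.
Each of these contains at most $Cm$ sites, so $\sum_{x_k\in U}e(x_k)^2\le Cm\sum_i\theta^{2|i|}\le Cm$.
Hence $|\ip{e}{s-s_1}|\le C\sqrt m\|s-s_1\|_2\le C\sqrt m\|s\|_2$, which proves \eqref{eq:near}.

\emph{Step 3: the smoothing term.} Let $c>0$.
By the condition on the outer knots, the support of each original B-spline contains a knot interval in $[0,1)$ to which (F1) applies.
So all entries of $\bm\alpha(e)$ are bounded by $C\|e\|_\infty\le C$.
Except for the first $p$ and the last $p$, they are the coefficients of $e$ in the basis $(\bar N_i)$.
Therefore $\|\bm D\bm\alpha(e)\|_2\le\|\bm D\bm\alpha(e)\|_1\le2^{d-1}(V(e)+C)\le C$.

\emph{Step 4: conclusion.}
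By Steps 2 and 3, $|(\cA e)^\top\cA s|\le C(\chi\sqrt m+\sqrt c)\|\cA s\|_2$ for $s\in\cS_J$.
In particular $|(\cA e)^\top\bm Q_J\bm z|\le C\varepsilon$.
As $\cA e-\bm l_j\in\cA\cS_J$, we have $u(J,j)=(\cA e)^\top(\bm I-\bm Q_J)\bm z$.
Writing $\bm z'$ for the first block of $\bm z$ and using Step 3 on the second block, we get $|u(J,j)-\ip{e}{\bm z'}|\le C\varepsilon$.

Since $\bm z'$ differs from $\bm y$ by a polynomial, $\bm z'-\bm r$ is the polynomial least squares fit to $\bm z'$.
Its norm is at most $\|\bm z\|_2$, so \eqref{eq:near} gives $|\ip{e}{\bm z'-\bm r}|\le C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Lemma \ref{lem:kernel} and \eqref{eq:abel} give $|u(J,j)|\le C(\Gamma+\varepsilon)$ for all $J$ and $j\notin J$.
Now apply Proposition \ref{prop:formula}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{sec:pf-lower}
For the next lemma, let $c=0$, $t_j=j/l$, $l\ge C_0$, $n\ge C_0m$ and $1\le K\le l/4$.
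For each $J$, choose a least squares fit $s_J\in\cS_J$ to $\bm y$.
Since $\bm y-s_J$ is orthogonal to $\cS_J$ and $u(J,j)=\ip{a_j}{\bm y-s_J}$,
\begin{equation}\label{eq:test}
|\ip{s}{\bm y-s_J}|\le\gamma_K\|\bm\beta(s)\|_1\qquad\text{for }s\in\cS,\ |J|=K .
\end{equation}

We need two test functions. Given $q\in\cP$, Markov's inequality provides a subinterval of $[1/4,3/8)$ of length $1/C$ on which $q$ has one sign and $|q|\ge\|q\|_\infty/C$.
For large $C_0$ it contains $p+2$ equally spaced candidates with spacing at least $1/C$.
The B-spline $\zeta_q$ with these knots vanishes outside $[1/4,3/8)$, and $\ip{\zeta_q}{1}\ge n/C$ by \eqref{eq:Q1}. Thus
\begin{equation}\label{eq:bump}
\|\bm\beta(\zeta_q)\|_1\le C,\qquad n\|q\|_\infty\le C|\ip{\zeta_q}{q}| .
\end{equation}
Adding to one such B-spline its right translates by multiples of the spacing gives $\psi\in\cS$ with $0\le\psi\le1$ and $\|\bm\beta(\psi)\|_1\le C$, which equals $0$ on $[0,1/4)$ and $1$ on $[3/8,1)$.

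Let $q_R$ be the polynomial that coincides with $s_{\{1,\dots,K\}}$ on $[1/4,1)$, and put $\bm v=\bm y-q_R$.

\begin{lemma}\label{lem:cluster}
Let $E$ be a set of at most $K$ indices of candidates in $[3/8,1)$, and let $\mathcal E=\operatorname{span}\{a_j:j\in E\}$.
There is $\sigma\in\mathcal E$ such that
\begin{equation}\label{eq:cluster}
|\ip{1}{\sigma}|\le C\gamma_K,\qquad|\ip{s}{\bm v-\sigma}|\le C\gamma_K\|s\|_1/n\quad\text{for all }s\in\mathcal E .
\end{equation}
Moreover, for every candidate $t_j\ge3/8$,
\begin{equation}\label{eq:single}
|\ip{a_j}{\bm v}|\,\|a_j\|_1\le C\gamma_K\|a_j\|_2^2,\qquad|\ip{a_j}{\bm v}|\le C\gamma_K(1-t_j)^p .
\end{equation}
\end{lemma}
\begin{proof}
Take $J=E\cup\{1,\dots,K-|E|\}$.
On $[1/4,1)$ we have $s_J-q_R=q+\sigma$ with $q\in\cP$ and $\sigma\in\mathcal E$.
By \eqref{eq:test} for $J$ and for $\{1,\dots,K\}$, every $s\in\cS$ vanishing on $[0,1/4)$ satisfies
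\[
|\ip{s}{q+\sigma}|\le2\gamma_K\|\bm\beta(s)\|_1 .
\]
Since $\sigma=0$ on $[0,3/8)$, the choice $s=\zeta_q$ gives $n\|q\|_\infty\le C\gamma_K$.
The choice $s=\psi$ then gives $|\ip{1}{\sigma}|=|\ip{\psi}{\sigma}|\le C\gamma_K$.
For $s\in\mathcal E$ the normal equations read $\ip{s}{\bm v-\sigma}=\ip{s}{q}$, and \eqref{eq:cluster} follows.

If $E=\{j\}$, then $\sigma=\lambda a_j$ with $|\lambda|\,\|a_j\|_1\le C\gamma_K$, because $a_j\ge0$.
Taking $s=a_j$ and using $\|a_j\|_1^2\le n\|a_j\|_2^2$ proves the first inequality in \eqref{eq:single}.
The second is trivial if $\|a_j\|_1=0$, and otherwise follows from $\|a_j\|_2^2\le(1-t_j)^p\|a_j\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By Lemma \ref{lem:kernel} and $\|\bm r\|_2\le\|\bm z\|_2$, replacing $c$ by $0$ changes $\gamma_K$ by at most $C\varepsilon$ and does not increase $\varepsilon$.
So we may take $c=0$.
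If $n<C_0m$, then $\chi=1$ and $\Gamma\le\sqrt n\|\bm r\|_2\le C\varepsilon$.
So we may also suppose $n\ge C_0m$, and Lemma \ref{lem:cluster} applies. Put
\[
R=\gamma_K+\varepsilon,\qquad\delta=\max\{1/l,m/n\},\qquad W=\max_{k:\,t_k\ge3/8}|\ip{\phi_k}{\bm v}| .
\]
We first prove $W\le CR$.
Let $M\ge C_1$ be a constant to be chosen, and consider $k$ with $t_k\ge3/8$.

\emph{Case 1: $1-t_{k+p}\ge M\delta$.}
Let $E=\{k,\dots,k+p\}$ and $I=[t_{k+p},1)$, and take $\sigma$ from Lemma \ref{lem:cluster}. This is possible because $K\ge p+1$.
As $\sigma$ vanishes on $[0,t_k)$, it is a combination of the last $p+1$ B-splines of $\cS_E$.
Each of them has $I$ as a longest knot interval, so (F1) and \eqref{eq:V} give
\[
\|\sigma\|_\infty+V(\sigma)\le C\|\sigma\|_I .
\]
The expansion \eqref{eq:abel} of $\sigma$ involves only $\phi_i$ with $i\ge k$, whence $|\ip{\sigma}{\bm v}|\le V(\sigma)W$.
By \eqref{eq:Q3} and \eqref{eq:cluster},
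\[
n|I|\,\|\sigma\|_I^2\le C\|\sigma\|_2^2=C\big(\ip{\sigma}{\bm v}-\ip{\sigma}{\bm v-\sigma}\big)\le C\|\sigma\|_I(W+\gamma_K).
\]
Hence $\|\sigma\|_\infty\le C(W+\gamma_K)/(Mn\delta)$.
The product $(1-\phi_k)\sigma$ vanishes outside $[t_k,t_{k+p})$, which contains at most $Cn\delta$ sites.
Since $\phi_k\in\mathcal E$, \eqref{eq:cluster} gives
\[
|\ip{\phi_k}{\bm v}|\le|\ip{\phi_k}{\bm v-\sigma}|+|\ip{1}{\sigma}|+|\ip{1-\phi_k}{\sigma}|\le C\gamma_K+\frac CM(W+\gamma_K),
\]
with $C$ independent of $M$. Fix $M$ so that $C/M\le1/2$.

\emph{Case 2: $1-t_{k+p}<M\delta$.} Then $1-t_k\le C\delta$.
If $\chi=0$, we have $\delta=1/l$.
The function $\phi_k$ is a combination of at most $p+1$ of the $a_j$ with $j\ge k$, and the coefficients are at most $Cl^p$ in absolute value by Markov's inequality.
So \eqref{eq:single} gives $|\ip{\phi_k}{\bm v}|\le C\gamma_K$.
If $\chi=1$, we have $\delta\le C_0m/n$, and $[t_k,1)$ contains at most $Cm$ sites.
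At these sites $\bm v$ agrees with $\bm y-s_{\{1,\dots,K\}}$, whose norm is at most $\|\bm r\|_2$.
So $|\ip{\phi_k}{\bm v}|\le C\varepsilon$.

The two cases give $W\le CR+W/2$, and thus $W\le CR$.

Next let $q_L$ be the polynomial that coincides with $s_{\{l-K,\dots,l-1\}}$ on $[0,3/4)$.
The same argument from the other end, with $(t_j-x)^p\bm1_{[0,t_j)}(x)$ in place of $a_j$, gives
\[
|\ip{1-\phi_k}{\bm y-q_L}|\le CR\qquad\text{whenever }t_{k+p}\le5/8 .
\]
Applying \eqref{eq:test} to these two extreme knot sets with $s=\zeta_{q_L-q_R}$, we get $n\|q_L-q_R\|_\infty\le C\gamma_K$ from \eqref{eq:bump}.
Hence the last display also holds with $\bm v$ in place of $\bm y-q_L$.
Since $l\ge C_0\ge4(p+1)$, every $k$ satisfies $t_k\ge3/8$ or $t_{k+p}\le5/8$, and some $k$ satisfies both.
It follows that $|\ip{1}{\bm v}|\le CR$, and then that $|\ip{\phi_k}{\bm v}|\le CR$ for all $k$.

Finally, $q_0=\bm v-\bm r$ is the polynomial least squares fit to $\bm v$.
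By (F1) and \eqref{eq:V} for $J=\emptyset$, $V(q_0)\le C\|q_0\|_\infty$.
So \eqref{eq:Q3} and the expansion \eqref{eq:abel} give
\[
n\|q_0\|_\infty^2\le C\|q_0\|_2^2=C\ip{q_0}{\bm v}\le CR\|q_0\|_\infty .
\]
Therefore $\Gamma\le\max_k|\ip{\phi_k}{\bm v}|+n\|q_0\|_\infty\le CR$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ptas}}\label{sec:pf-ptas}
\begin{proof}
Let $(J,j)$ and $(J',j)$ have the same $k$-neighborhood.
We use the notation of Appendix \ref{sec:pf-upper}, with primes for $J'$.
Then $\tau_i=\tau_i'$ for $-k<i\le k$.
So $g=g'$, and $N_i=N_i'$ for $|i|\le h:=k-p-1$. Note that $h\ge p$. Put
\[
\tilde e=g-\sum_{|i|\le h}\xi_i'N_i .
\]
By \eqref{eq:decay} and \eqref{eq:V}, $V(\tilde e-e')+\|\tilde e-e'\|_\infty\le C\theta^k$.

The spline $\tilde e-e\in\cS_J$ has the coefficient vector $\bm G^{-1}\tilde{\bm b}$, where $\tilde b_i=H_i^{-1}\int\tilde eN_i\,d\nu$.
For $|i|\le h$ we may replace $\tilde e$ by $\tilde e-e'$ in this integral. So $|\tilde b_i|\le C\theta^k$, and $\tilde b_i=0$ if $|i|\le h-p$.
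For $|i|>h$ the function $g$ vanishes on $I_i$. So again $|\tilde b_i|\le C\theta^k$, and $\tilde b_i=0$ if $|i|>h+p$.
Thus $\|\tilde{\bm b}\|_1\le C\theta^k$, and Lemma \ref{lem:gram} with \eqref{eq:V} gives $V(\tilde e-e)\le C\theta^k$.

Since $\varepsilon=0$, Lemma \ref{lem:kernel}, \eqref{eq:abel} and Theorem \ref{thm:main}(b) yield
\[
|u(J,j)-u(J',j)|=|\ip{e-e'}{\bm r}|\le C\theta^k\Gamma\le C\theta^k\gamma_K .
\]
Applying this to a maximizer in \eqref{eq:gK} and its chosen representative proves the inequality.
For the last assertion, take the least $k\ge2p+1$ with $C\theta^k\le\eta/(1+\eta)$ and output $(1+\eta)\gamma_{K,k}$.
\end{proof}

\subsection{Proofs of \eqref{eq:oldlow} and Propositions \ref{prop:gain} and \ref{prop:sharp}}\label{sec:pf-ex}
\begin{proof}[Proof of \eqref{eq:oldlow}]
Let $t_j\in[1/3,2/3]$. The block $\bm l_j'$ consists of the values of $a_j-q$ for some $q\in\cP$.
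On one of $[0,1/3)$ and $[2/3,1)$, this function is a polynomial whose coefficient of $x^p$ is at least $1/2$ in absolute value.
So \eqref{eq:Q3} gives $\|\bm l_j'\|_2\ge\sqrt n/C$.
\end{proof}

For the two propositions, put $Y=\max_k|y_1+\dots+y_k|$, and let $q$ be the polynomial least squares fit to $\bm y$.
If $n\ge C_0m$, then \eqref{eq:Q3} and summation by parts give $n\|q\|_\infty^2\le C\ip{q}{\bm y}\le C\|q\|_\infty Y$.
Since also $|\ip{\phi_k}{\bm y}|\le2Y$, we obtain
\begin{equation}\label{eq:Y}
\Gamma\le CY,\qquad\|q\|_2^2\le CY^2/n .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:gain}]
Here $m=1$, and $n>2\omega$ is large.
The partial sums of $\sin(2\pi\omega x_i)$ are at most $1/\sin(\pi\omega/n)\le n/(2\omega)$ in absolute value.
With Doob's maximal inequality this gives $(\mathbb EY^2)^{1/2}\le A_1n/(2\omega)+2A_2\sqrt n$.
Also $\mathbb E\|\bm r\|_2^2\le(A_1^2+A_2^2)n$.
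The first bound follows from Theorem \ref{thm:main}(a) and \eqref{eq:Y}.

Since $\sum_i\sin^2(2\pi\omega x_i)=n/2$, applying \eqref{eq:Y} to the signal alone gives
\[
\mathbb E\|\bm r\|_2^2\ge A_1^2n\Big(\frac12-\frac C{\omega^2}\Big)+A_2^2(n-p-1).
\]
The second bound follows from \eqref{eq:oldlow}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Put $\rho=m-1=n/l$, $\bm y=(0,\dots,0,1)^\top$, and
\[
x_i=\begin{cases}(i-1)/n,&i\le n-\rho,\\ t_{l-1}+\rho^{-1/(2p)}/(2l),&n-\rho<i<n,\\ t_{l-1}+1/(2l),&i=n.\end{cases}
\]
The counting error in Assumption \ref{ass} is at most $1$ within $[0,t_{l-1})$ and at most $\rho$ within $[t_{l-1},1)$, so the assumption holds.
For $l\ge2C_0$ we have $n\ge C_0m$.
Clearly $\|\bm z\|_2\le1$, and $\Gamma\le C$ by \eqref{eq:Y}.

For $s=s_{\{1,\dots,K\}}$, \eqref{eq:Q3} on $[1/4,1)$ gives
\[
n\|q_R\|_\infty^2\le C\|s\|_2^2=C\ip{s}{\bm y}=Cq_R(x_n),
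\]
so $\|q_R\|_\infty\le C/n$.
The nonzero values of $a=(2l)^pa_{l-1}$ at the sites are $\rho^{-1/2}$, taken $\rho-1$ times, and $a(x_n)=1$.
Thus $\|a\|_2^2\le2$ and $\sqrt\rho\le\|a\|_1\le n/l$.
For large $l$ it follows that $\ip{a}{\bm v}\ge1-C/l\ge1/2$.
The first inequality in \eqref{eq:single} is invariant under scaling of $a_j$, and it now gives $\gamma_K\ge\sqrt\rho/C\ge\sqrt m/C$.
\end{proof}

\end{document}
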